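# Cooperative Jamming with Strong Secrecy and Unknown Channel Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*—Structured codes allow a cooperative jammer to raise the secrecy rate of the Gaussian wiretap channel without bound, but the known schemes rely on an exactly known channel gain. We study the real single-antenna channel in which the transmitters share no randomness. They know only that the relative gain of the jammer lies in one compact set of nonzero numbers at the intended receiver, and in another at the eavesdropper. The first gain is constant, while the second may be an arbitrary sequence. We prove that the secrecy capacity is unbounded in the power $P$ if and only if the two sets are disjoint. In that case it exceeds $\frac1{16}\log\log P$ for large $P$, with exponentially small error probability and leakage. If moreover the first gain is known, the secure degree of freedom exceeds $1/16$, and it equals $1/2$ when the second set contains no rational multiple of that gain. For disjoint sets, the order $\log\log P$ is optimal if the second set contains an interval and the first gain may drift by a fixed negative power of $\log P$. We do not prove this optimality without drift.

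## I. INTRODUCTION

In the wiretap channel [1], a second transmitter can improve secrecy by jamming the eavesdropper [2]. With Gaussian codebooks the resulting rate saturates as the power grows [3]. He and Yener [4], [5] removed this ceiling with nested lattice codes. They showed that the real sum of two lattice points reveals at most one bit per channel use about either point. From this they obtained positive secure degrees of freedom, and in [5] they did so with exponentially small leakage. Xie and Ulukus [6] later showed that the secure degree of freedom is $1/2$ for almost all gains.

These schemes align the two signals at the eavesdropper, so they need its channel. Blind cooperative jamming [7], [8] aligns two jamming signals at the intended receiver instead. It needs that receiver's gains exactly, and its guarantee holds for almost every eavesdropper gain or on average over fading. Guarantees against every eavesdropper in a continuum are known for a transmitter with several antennas [9], [10]. In the other direction, when the gains are random and have a suitably bounded joint density over time, the aligned images bound [11] removes the degrees of freedom gained by alignment. Chan and Jafar [12] drew this conclusion for structured secrecy codes.

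The channel in [4], [5] is static, and the last two results do not apply to it. This leaves a basic question. Does the unbounded secrecy rate survive when neither gain is known exactly?

We show that it does, unless the eavesdropper can have the same gain as the intended receiver. The eavesdropper may be noiseless and may change its gain at every channel use. To our knowledge, no unbounded secrecy rate was known for this channel when both gains range over intervals. Nor was a positive secure degree of freedom known against all eavesdropper gains in an interval, even with the intended receiver's gain known.

As in [7], both transmitters send jamming signals. Each signal has many layers, and different groups of layers are aligned for different guesses of the intended receiver's gain. Whatever the gain is, one group is aligned, and this lowers the entropy of the interference. The difficulty is at the eavesdropper, where the interference must have nearly maximal entropy. Even a small fixed loss per layer would outweigh the one aligned group. Our main estimate shows that these losses do not accumulate.

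The idea of assigning directions to ranges of scales comes from constructions of Besicovitch sets and sets with prescribed projections [13], [14]. Those constructions use dependent coordinates, whereas our inputs must be independent. We obtain the alignment from real sums of symbols, which are spread by a shared Gaussian dictionary as in sparse superposition codes [15].

Section II collects three supporting lemmas, and Section III studies real sums over a finite alphabet. Section IV describes the model. The results are stated in Section V and proved in Sections VI and VII. Section VIII concludes.

## II. SUPPORTING RESULTS ON INFORMATION MEASURES

Logarithms are to base 2. We write $\|\cdot\|$, $\|\cdot\|_F$ and $d_{TV}$ for the Euclidean norm, the Frobenius norm and the total variation distance. The concentration inequalities we use (Gaussian, Bernstein, McDiarmid and Azuma) can be found in [16].

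The first lemma follows from a gradient formula of the kind given in [17].

*Lemma 1:* Let $\omega$ be a random vector with finite support, and let $\mathbf Z$ be an independent standard Gaussian vector. For matrices $A,A'$,

$$|h(A\omega+\mathbf Z)-h(A'\omega+\mathbf Z)|\le (\log e)\,(E\|\omega\|^2)^{1/2}\,\|A-A'\|_F. \tag{1}$$

*Proof:* Let $B=A'-A$ have columns $b_i$, and let $p_\tau$ be the density of $\mathbf Y=(A+\tau B)\omega+\mathbf Z$. Put $\hat{\mathbf Z}=-\nabla\ln p_\tau(\mathbf Y)=E[\mathbf Z|\mathbf Y]$. Since $p_\tau$ is a finite Gaussian mixture, we may differentiate under the integral and integrate by parts. In nats,

$$\frac{d}{d\tau}h(\mathbf Y)=E\langle B\omega,\hat{\mathbf Z}\rangle=\sum_i E[\omega_i\langle b_i,\hat{\mathbf Z}\rangle].$$

We have $E\langle b_i,\hat{\mathbf Z}\rangle^2\le\|b_i\|^2$. Two applications of the Cauchy–Schwarz inequality give (1). ∎

The second lemma is the soft covering bound.

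*Lemma 2:* [18], [19] Let $p(y|x)$ be a channel density, let $q$ be the output density for an input $X$, and let $\iota=\log(p(Y|X)/q(Y))$. If $X_1,\dots,X_M$ are independent copies of $X$, then for every $\tau$,

$$E\,d_{TV}\Big(\frac1M\sum_i p(\cdot|X_i),\,q\Big)\le\Pr(\iota>\tau)+\frac12\sqrt{2^\tau/M}. \tag{2}$$

The third is a single-letter form of the aligned images bound of Davoodi and Jafar [11]. It is used only in the converse. Appendix A proves it under a second moment constraint.

*Lemma 3:* Let $X,J$ be real random variables with finite second moments. Let $|\alpha|\le M$, and let $\beta$ be uniform on a subinterval of $[-M,M]$ of length $2\delta\le2$. Let $Z,Z'$ be nondegenerate centered Gaussian variables, with $(X,J),\beta,Z,Z'$ independent. Then

$$h(X+\alpha J+Z)\le h(X+\beta J+Z'|\beta)+\log\log(4+EJ^2)+\log\frac1\delta+C, \tag{3}$$

where $C$ depends only on $M$ and the two noise variances.

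## III. REAL SUMS OVER A FINITE ALPHABET

An *alphabet* is a set $\mathcal A\subset\mathbf R^d$ with $m$ elements, $2\le m<\infty$. Let $U,V$ be independent and uniform on $\mathcal A$. For $\rho\ne0$, define

$$\ell(\rho)=H(U,V\,|\,U+\rho V).$$

This is the information lost in the real sum. It is positive for only finitely many $\rho$, and it does not change when $\mathcal A$ is translated.

*Definition 1:* For a compact set $\mathcal R\subset\mathbf R\setminus\{0,1\}$, let

$$\bar\ell=\sum_{\theta\in\mathcal R}\ell(\theta),\qquad \kappa(\mathcal A)=\frac{\ell(1)-2\bar\ell}{2\log m},\qquad \kappa^*=\sup_{\mathcal A}\kappa(\mathcal A). \tag{4}$$

*Lemma 4:* For every such $\mathcal R$, we have $\kappa^*\ge21/320>1/16$. If $-1\notin\mathcal R$, then $\kappa^*\ge1/4$. If $q\ge2$ and $\mathcal R$ contains no fraction $\pm i/j$ with $1\le i,j<q$, then

$$\kappa^*\ge\frac12-\frac1{2\log q}. \tag{5}$$

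*Proof:* Let $\mathcal A$ be the standard basis of $\mathbf R^m$. Two nonzero differences of basis vectors are parallel only if they are equal or opposite. Hence $\ell(\rho)=0$ unless $\rho=\pm1$. The sum $U+V$ hides only the order of the pair, so $\ell(1)=1-1/m$. The difference $U-V$ determines the pair unless $U=V$, so $\ell(-1)=(\log m)/m$. The choices $m=32$ and $m=2$ give the first two claims.

For the third, take $\mathcal A=\{0,\dots,q-1\}$. Then $\bar\ell=0$. The one-bit bound $H(U+V)\le\log q+1$ gives $\ell(1)\ge\log q-1$. ∎

We also need to measure the sum at finite resolution. For $x>0$ and $u,v\in\mathcal A$, let

$$\gamma_{x,\rho}(u,v)=-\log\Big(\frac1{m^2}\sum_{u',v'\in\mathcal A}e^{-x^2\|(u-u')+\rho(v-v')\|^2}\Big). \tag{6}$$

This number lies in $[0,2\log m]$.

*Lemma 5:* There are $c,C>0$, depending only on $\mathcal A$ and $\mathcal R$, such that for all $\rho\in\mathcal R$ and $x>0$,

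$$E\gamma_{x,\rho}(U,V)\ge2\log m-Ce^{-cx^2}-\sum_{\theta\in\mathcal R}\min\{\ell(\theta),\,Ce^{-cx^2(\rho-\theta)^2}\}. \tag{7}$$

*Proof:* Consider one of the finitely many pairs $(a,a')=(u-u',v-v')\ne(0,0)$. If $a+\theta a'=0$ for some $\theta\in\mathcal R$, then $a'\neq0$ and $\|a+\rho a'\|^2\ge c(\rho-\theta)^2$. Otherwise $\|a+\rho a'\|^2\ge c$ on $\mathcal R$, by compactness.

Let $n_\theta(u,v)$ be the number of pairs $(u',v')\ne(u,v)$ with $u'+\theta v'=u+\theta v$. The sum in (6) is then at most

$$1+m^2e^{-cx^2}+\sum_{\theta\in\mathcal R}n_\theta(u,v)\,e^{-cx^2(\rho-\theta)^2}.$$

Now use $\log(1+\sum y_i)\le\sum\log(1+y_i)$. Each resulting term is bounded by $\log(1+y)\le2y$. The term for $\theta$ also has mean at most $E\log(1+n_\theta(U,V))=\ell(\theta)$. ∎

## IV. CHANNEL MODEL AND PROBLEM FORMULATION

The source $S_1$ sends a uniform message $W$ to the receiver $D_1$. The node $S_2$ is a cooperative jammer, and $D_2$ is the eavesdropper. After normalizing the gains from $S_1$, the outputs at time $t$ are

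$$\begin{aligned}Y_{1,t}&=X_{1,t}+\lambda_tX_{2,t}+\sigma_1Z_{1,t},\\ Y_{2,t}&=X_{1,t}+\mu_tX_{2,t}+\sigma_2Z_{2,t}.\end{aligned} \tag{8}$$

All quantities are real, and the $Z_{i,t}$ are independent standard Gaussian variables. We assume $\sigma_1>0$ and allow $\sigma_2=0$.

The encoders have private randomness only, so $X_2^n$ is independent of $(W,X_1^n)$. The power constraints are $E\|X_i^n\|^2\le nP$ for $i=1,2$.

Each receiver knows its own gains. The transmitters know two nonempty compact sets $\mathcal G_1,\mathcal G_2\subset\mathbf R\setminus\{0\}$ and a *drift* $\varepsilon\in[0,1]$. The gain sequences are *admissible* if

1) there is a $\lambda\in\mathcal G_1$ such that $|\lambda_t-\lambda|\le\varepsilon$ for all $t$;
2) $\mu_t\in\mathcal G_2$ for all $t$.

The sequences may depend on the code, but not on the realized signals. When $\varepsilon=0$, the gain of $D_1$ is constant. The model of [5] has $\varepsilon=0$ and one point in each set.

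A rate $R$ is achievable if there are codes with $\liminf_n H(W)/n\ge R$ such that

$$\sup_{\lambda^n}\Pr(\hat W\ne W)\to0,\qquad \sup_{\mu^n}I(W;Y_2^n)\to0, \tag{9}$$

where the suprema are over admissible sequences. The supremum of achievable rates is $C_s(P,\varepsilon)$. All our upper bounds also hold for weak secrecy, in which the mutual information in (9) is divided by $n$.

## V. MAIN RESULTS

When $\mathcal G_1$ and $\mathcal G_2$ are disjoint, we apply Definition 1 to

$$\mathcal R=\{\mu/\lambda:\lambda\in\mathcal G_1,\ \mu\in\mathcal G_2\}.$$

*Definition 2:* Let $\mathcal N(\delta)$ be the largest size of a subset of $\mathcal G_1$ whose points are at least $\delta$ apart. The secure degree of freedom is

$$\text{s.d.o.f.}=\limsup_{P\to\infty}\frac{C_s(P,0)}{\frac12\log P}.$$

*Theorem 1:* Let $\mathcal G_1\cap\mathcal G_2=\emptyset$, and let $\mathcal A$ be an alphabet with $\kappa(\mathcal A)>0$. There is a constant $C$, depending only on $\mathcal A,\mathcal G_1,\mathcal G_2,\sigma_1$, such that

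$$C_s(P,\varepsilon)\ge\kappa(\mathcal A)\,w-C \tag{10}$$

for every $w>0$ satisfying

$$w\,\mathcal N(2^{-w})\le\tfrac12\log P,\qquad \varepsilon\le2^{-w}. \tag{11}$$

At this rate, both quantities in (9) can be made to decrease exponentially in $n$.

*Theorem 2:*

(a) If $\mathcal G_1\cap\mathcal G_2\ne\emptyset$, then $C_s(P,\varepsilon)\le\log\max\{1,\sigma_2/\sigma_1\}$.

(b) If $\mathcal G_2$ has nonempty interior and $\varepsilon>0$, then

$$C_s(P,\varepsilon)\le2\log\log(4+P)+\log\frac1\varepsilon+C, \tag{12}$$

where $C$ does not depend on $P$ or $\varepsilon$.

*Corollary 1:* $C_s(P,0)$ is unbounded in $P$ if and only if $\mathcal G_1\cap\mathcal G_2=\emptyset$. In that case,

$$\liminf_{P\to\infty}\frac{C_s(P,0)}{\log\log P}\ge\kappa^*>\frac1{16}.$$

*Proof:* We have $\mathcal N(\delta)\le1+\operatorname{diam}(\mathcal G_1)/\delta$. Hence $w=\log\log P-2\log\log\log P$ satisfies (11) for large $P$. Apply Theorem 1, Lemma 4 and Theorem 2(a). ∎

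*Corollary 2:* If $\mathcal G_1=\{\lambda\}$ and $\lambda\notin\mathcal G_2$, then

$$\tfrac1{16}<\kappa^*\le\text{s.d.o.f.}\le\tfrac12.$$

If $\mathcal G_2$ contains no rational multiple of $\lambda$, then $\text{s.d.o.f.}=1/2$.

*Proof:* Take $w=\frac12\log P$. The upper bound already holds against one eavesdropper with a constant nonzero gain [6, Sec. 4.1]. For the last claim, let $q\to\infty$ in (5). ∎

*Corollary 3:* Let the two sets be disjoint, let $\mathcal G_2$ have nonempty interior, and fix $a>0$. As $P\to\infty$,

$$\kappa^*\min\{a,1\}-o(1)\le\frac{C_s(P,(\log P)^{-a})}{\log\log P}\le2+a+o(1).$$

*Proof:* Use the smaller of $a\log\log P$ and the $w$ of Corollary 1 in Theorem 1, and apply (12). ∎

The last theorem shows that the one-bit property itself limits a code under uncertainty.

*Theorem 3:* Suppose $\lambda/\mu$ is rational for some $\lambda\in\mathcal G_1$ and $\mu\in\mathcal G_2$. Consider codes whose jamming vector $J=X_2^n$ has finite support and satisfies

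$$H(J+J')-H(J)\le nM \tag{13}$$

for an independent copy $J'$. Every rate achieved by such codes is at most $C(1+M)$, where $C$ does not depend on $P$, $M$ or the encoder of $S_1$.

*Remark 1:* The rationality hypothesis holds whenever either set has nonempty interior. The left side of (13) equals $I(J';J+J')$. By the representation theorem [5, Theorem 1], it is at most $n$ for a uniform nested lattice codeword with a fixed dither. By data processing, it is at most $nM$ for a sum of $M$ independent such codewords. Thus a jammer with a bounded number of nested lattice layers gives a bounded secrecy rate.

*Remark 2:* For $\varepsilon=0$ and two disjoint intervals, we do not know whether the order $\log\log P$ is optimal, or even whether the s.d.o.f. is zero. Theorem 2(b) shows that a code of larger order cannot tolerate a drift of $(\log P)^{-a}$ for any fixed $a$.

*Remark 3:* The proof of Theorem 1 is existential. Its inner dimension grows with $P$, and its exponents depend on $P$.

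## VI. PROOF OF THEOREM 1

In this section, $c$ and $C$ denote positive constants that depend only on $\mathcal A,\mathcal G_1,\mathcal G_2,\sigma_1$. Translate $\mathcal A$ so that $EU=0$, and put

$$Q=m^2,\qquad r=\lfloor w/\log Q\rfloor,\qquad K=\mathcal N(2^{-w}),\qquad L=Kr.$$

We may assume $r\ge1$. It suffices to achieve (10) with power $CQ^{2L}\le C4^{wK}$. Indeed, lowering $w$ by a constant then meets the power constraint, preserves $\varepsilon\le2^{-w}$, and changes the rate by a constant.

### A. The Jamming Signals

Choose $K$ points of $\mathcal G_1$ that are at least $2^{-w}$ apart, and call them *guesses*. By maximality, every point of $\mathcal G_1$ is within $2^{-w}$ of a guess. Divide the layers $1,\dots,L$ into $K$ groups of $r$ consecutive layers, one group for each guess. Let $g_j$ be the guess assigned to layer $j$.

Let $G_1,\dots,G_L$ be $N\times dN$ matrices, to be fixed below as part of the code. Let $\mathbf U_j,\mathbf V_j$, $1\le j\le L$, be independent and uniform on $\mathcal A^N\subset\mathbf R^{dN}$. The nodes $S_1$ and $S_2$ form, respectively,

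$$\mathbf J_1=\frac1{\sqrt N}\sum_{j=1}^LQ^jG_j\mathbf U_j,\qquad \mathbf J_2=\frac1{\sqrt N}\sum_{j=1}^L\frac{Q^j}{g_j}G_j\mathbf V_j. \tag{14}$$

Each layer carries $\log Q$ bits per channel use, which exactly matches the amplitude ratio $Q$ between layers.

Let $\mathcal D_i$ be the set of $N\times N$ diagonal matrices whose diagonal is an admissible gain sequence for $D_i$. Let $\mathbf Z$ be an independent standard Gaussian vector in $\mathbf R^N$.

*Lemma 6:* There are $N$ and matrices $G_j$ such that $E\|\mathbf J_i\|^2\le CNQ^{2L}$ for $i=1,2$, and

$$h\big(\mathbf J_1+D\mathbf J_2+\sqrt{1+\sigma_1^2}\,\mathbf Z\big)\le N\big(L\log Q-r\ell(1)+C\big),\quad D\in\mathcal D_1, \tag{15}$$

$$h(\mathbf J_1+D\mathbf J_2+\mathbf Z)\ge N\big(L\log Q-2r\bar\ell-C\big),\quad D\in\mathcal D_2. \tag{16}$$

We prove the lemma in Subsections B to D. Draw all entries of $G=(G_1,\dots,G_L)$ independently from the standard Gaussian law. With probability tending to one as $N\to\infty$,

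$$\|G_j\|_F^2\le2dN^2\quad\text{for all }j. \tag{17}$$

The vectors $\mathbf U_j,\mathbf V_j$ are centered and have covariance at most $CI$. Under (17), the vectors $G_j\mathbf U_j/\sqrt N$ and $G_j\mathbf V_j/\sqrt N$ therefore have mean square norm at most $CN$. This gives the power bound.

### B. Entropy at the Intended Receiver

Assume (17) and let $D\in\mathcal D_1$. Some guess $g$ is within $2\cdot2^{-w}$ of every diagonal entry of $D$. Let its layers be $s+1,\dots,s+r$, and define

$$T=\big((\mathbf U_j,\mathbf V_j)_{j>s+r},\ (\mathbf U_j+\mathbf V_j)_{s<j\le s+r}\big).$$

Then $H(T)=N((L-s)\log Q-r\ell(1))$. Up to an additive function of $T$, the vector $\mathbf J_1+D\mathbf J_2$ equals

$$\frac1{\sqrt N}\sum_{j\le s}Q^j\big(G_j\mathbf U_j+g_j^{-1}DG_j\mathbf V_j\big)+\frac{g^{-1}D-I}{\sqrt N}\sum_{s<j\le s+r}Q^jG_j\mathbf V_j.$$

The entries of $g^{-1}D-I$ are at most $C2^{-w}\le CQ^{-r}$ in absolute value. So this vector, with the Gaussian noise added, has mean square norm at most $CNQ^{2s}$. The entropy in (15), conditioned on $T$, is thus at most $N(s\log Q+C)$. Adding $H(T)$ proves (15).

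### C. Average Entropy at the Eavesdropper

Fix $D=\operatorname{diag}(\mu_1,\dots,\mu_N)\in\mathcal D_2$, and let $F(G,D)$ be the left side of (16). We show that for $N\ge L^3$,

$$E_GF(G,D)\ge N(L\log Q-2r\bar\ell-C). \tag{18}$$

Let $\omega=N^{-1/2}(\mathbf U_j,\mathbf V_j)_{j\le L}$, and write $\mathbf J_1+D\mathbf J_2=A\omega$ with $A=A(G,D)$. Let $\omega'$ be an independent copy of $\omega$, and let $\varphi$ be the density of $\mathbf Z$. Then

$$F(G,D)=-E_{\omega,\mathbf Z}\log E_{\omega'}\,\varphi\big(A(\omega-\omega')+\mathbf Z\big).$$

For fixed $\omega,\omega'$, the coordinates of $A(\omega-\omega')$ are independent centered Gaussian variables. Coordinate $t$ has variance $v(\mu_t)$, where

$$v(\mu)=\frac1N\sum_{j=1}^LQ^{2j}\Big\|(\mathbf U_j-\mathbf U_j')+\frac{\mu}{g_j}(\mathbf V_j-\mathbf V_j')\Big\|^2.$$

Consequently,

$$E_{G,\mathbf Z}\,\varphi\big(A(\omega-\omega')+\mathbf Z\big)=\prod_{t=1}^N\big(2\pi(2+v(\mu_t))\big)^{-1/2}\le\prod_{t=1}^N(1+v(\mu_t))^{-1/2}.$$

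Apply Jensen's inequality in $(G,\mathbf Z)$ with $\omega$ fixed, and then Hölder's inequality in $\omega'$. This gives

$$E_GF(G,D)\ge\frac1N\sum_{t=1}^N\Phi(\mu_t),\qquad \Phi(\mu)=-E_\omega\log E_{\omega'}(1+v(\mu))^{-N/2}. \tag{19}$$

It remains to bound $\Phi(\mu)$ for one $\mu\in\mathcal G_2$. Put $\rho_j=\mu/g_j\in\mathcal R$ and $v=v(\mu)$. Note that $v\le CQ^{2L}$. The largest $s\in\{0,\dots,L\}$ with $Q^{2s}\le1+v$ therefore satisfies $v/Q^{2s}\le C$. Hence

$$(1+v)^{-N/2}\le e^{CN}\sum_{s=0}^LQ^{-sN}e^{-Nv/Q^{2s}}. \tag{20}$$

The last exponential factors over the $NL$ symbol pairs. By (6),

$$E_{\omega'}e^{-Nv/Q^{2s}}=2^{-\Gamma_s},\qquad \Gamma_s=\sum_{j=1}^L\sum_{i=1}^N\gamma_{Q^{j-s},\rho_j}(U_{j,i},V_{j,i}).$$

Each $\Gamma_s$ is a sum of $NL$ independent variables in $[0,2\log m]$. Thus

$$\sum_{s=0}^LE|\Gamma_s-E\Gamma_s|\le(L+1)\sqrt{NL}\,\log m\le CN.$$

Average (20) over $\omega'$ and bound the sum by $L+1$ times its largest term. We obtain

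$$\Phi(\mu)\ge\min_{0\le s\le L}\big(sN\log Q+E\Gamma_s\big)-CN. \tag{21}$$

Fix $s$. Discard the nonnegative terms of $\Gamma_s$ with $j\le s$, and apply Lemma 5 to the others. The terms $Ce^{-cQ^{2(j-s)}}$ have a bounded sum over $j>s$.

Now fix $\theta\in\mathcal R$ with $\ell(\theta)>0$. At most one guess is at distance less than $2^{-w-1}$ from $\mu/\theta$. For the layers of that guess, and for the layers $s<j\le s+r$, bound the minimum in (7) by $\ell(\theta)$. There are at most $2r$ such layers. Every other layer $j>s$ has $j>s+r$ and

$$|\rho_j-\theta|=\frac{|\theta|}{|g_j|}\Big|\frac\mu\theta-g_j\Big|\ge c2^{-w}\ge cQ^{-r-1}.$$

These layers contribute at most $\sum_{k\ge0}Ce^{-cQ^{2k}}\le C$. Summing over the finitely many $\theta$ gives

$$E\Gamma_s\ge N\big((L-s)\log Q-2r\bar\ell-C\big).$$

Together with (19) and (21), this proves (18). Observe that $C$ does not depend on the number of layers.

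### D. One Dictionary for All Eavesdroppers

Put $\Lambda=\sqrt L\,Q^L$, which does not depend on $N$. We have $E\|\omega\|^2\le CL$ and

$$\|A(G,D)-A(G',D)\|_F\le CQ^L\|G-G'\|_F.$$

By Lemma 1, $F(\cdot,D)$ is $C\Lambda$-Lipschitz. Gaussian concentration gives

$$\Pr\big(F(G,D)<E_GF(G,D)-N\big)\le e^{-cN^2/\Lambda^2}. \tag{22}$$

Choose at most $(C\Lambda)^N$ matrices in $\mathcal D_2$ such that every $D\in\mathcal D_2$ is entrywise within $1/\Lambda$ of a chosen $D'$. The exponent in (22) is quadratic in $N$. So for large $N$, some $G$ satisfies (17) and avoids the event in (22) for all chosen matrices.

Under (17), we have $\|A(G,D)-A(G,D')\|_F\le CQ^LN/\Lambda$. Lemma 1 then gives $|F(G,D)-F(G,D')|\le CN$. This proves (16) on all of $\mathcal D_2$ and completes the proof of Lemma 6.

### E. The Code

Fix $N$ and $G$ from Lemma 6, and use $n=\nu N$ channel uses. Other lengths are handled by leaving fewer than $N$ uses idle.

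In each block, $S_2$ sends a fresh copy of $\mathbf J_2$. The source sends a block of its codeword, plus a fresh copy of $\mathbf J_1$, plus a fresh standard Gaussian vector. All codewords lie in $[0,Q^L]^n$, so both powers are at most $CQ^{2L}$.

In each block, $D_1$ sees the codeword plus the noise in (15). The eavesdropper sees a degraded version of the codeword plus the noise in (16), and we give it the undegraded version.

Write the right side of (15) as $NL\log Q-I_1$, so that

$$I_1=N(r\ell(1)-C).$$

For an input block uniform on $[0,Q^L]^N$, the eavesdropper's output has entropy at most $N(L\log Q+C)$. By (16), its mutual information with the input is at most

$$I_2=N(2r\bar\ell+C)$$

for every $D\in\mathcal D_2$. We may assume $I_1-I_2>5$, since otherwise (10) is trivial.

Take $M_1=\lfloor2^{\nu(I_1-I_2-5)}\rfloor$ messages, each with $M_0=\lceil2^{\nu(I_2+2)}\rceil$ codewords. Draw all codewords independently and uniformly from the cube. The source picks uniformly among the codewords of its message. The total number of codewords is $M=M_0M_1\le2^{\nu(I_1-2)}$, and the rate tends to

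$$\frac{I_1-I_2-5}N\ge r(\ell(1)-2\bar\ell)-C\ge\kappa(\mathcal A)w-C.$$

All noise and output densities of one block are Gaussian mixtures with bounded means. Their logarithms, evaluated at the corresponding random vectors, are bounded in absolute value by $C'(1+\|\mathbf Z\|^2)$. Here $C'$ may depend on $N$, $G$ and $L$, but not on $\nu$ or the gains. By Bernstein's inequality, a sum of $\nu$ independent such terms deviates from its mean by more than $\nu$ with exponentially small probability, uniformly in the gains. The same holds for information densities. Let $\delta=2^{-\eta\nu}$, with $\eta\in(0,1/4)$ sufficiently small, and let $\nu$ be large.

*Secrecy.* Fix $\mu^n$ and a message. Apply Lemma 2 with $\tau=\nu(I_2+1)$. The expected distance between the eavesdropper's law given this message and its law under a uniform input is at most $\delta$. Changing one codeword changes this distance by at most $1/M_0$. By McDiarmid's inequality, the distance exceeds $2\delta$ with probability at most

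$$e^{-2M_0\delta^2}\le e^{-2^\nu}.$$

*Reliability.* Fix $\lambda^n$, and let $\mathbf S$ be the total noise at $D_1$. Let $\mathcal T$ be the set where its density is at least $2^{-\nu(NL\log Q-I_1+1)}$. Then

$$\Pr(\mathbf S\notin\mathcal T)\le\delta,\qquad \operatorname{vol}(\mathcal T)\le Q^{Ln}2^{-\nu(I_1-1)}.$$

The decoder looks for the unique codeword $\mathbf c$ with $Y_1^n-\mathbf c\in\mathcal T$. List the codewords as $\mathbf c_1,\dots,\mathbf c_M$. Let $e_i$ be the probability over $\mathbf S$ that $\mathbf c_i+\mathbf S-\mathbf c_j\in\mathcal T$ for some $j<i$. Since $\mathbf c_i$ is uniform,

$$E[e_i\,|\,\mathbf c_1,\dots,\mathbf c_{i-1}]\le M\operatorname{vol}(\mathcal T)/Q^{Ln}\le2^{-\nu}.$$

By Azuma's inequality, $M^{-1}\sum_ie_i$ exceeds $2\delta$ with probability at most $e^{-M\delta^2/2}\le e^{-2^\nu}$. Reversing the list handles $j>i$. So the average error probability is at most $5\delta$, except on an event of probability $2e^{-2^\nu}$.

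*All gain sequences.* For each receiver, choose $e^{O(\nu^2)}$ admissible sequences that approximate every admissible sequence within $\delta/\sqrt n$ in each coordinate. By the union bound, one codebook satisfies the reliability bound for all chosen $\lambda^n$, and the secrecy bound for all chosen $\mu^n$ and all messages.

The vector $\mathbf J_2$ has finite support, and each output contains Gaussian noise of variance at least one. Replacing a sequence by its approximation therefore changes the output law of any codeword by $O(\delta)$ in total variation. The receiver $D_1$ uses the decoder of the approximating sequence, and its error probability is $O(\delta)$.

Likewise, for every admissible $\mu^n$, the law of $(W,Y_2^n)$ is within $\delta'=O(\delta)$ of the product of its marginals. Continuity of entropy on the message set gives

$$I(W;Y_2^n)\le\delta'\log M_1+h_b(\delta'),$$

where $h_b$ is the binary entropy function. This is exponentially small in $n$, which proves Theorem 1. ∎

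## VII. PROOF OF THEOREMS 2 AND 3

Adding noise at $D_2$ preserves secrecy, so in Theorem 2(b) and Theorem 3 we may assume $\sigma_2>0$. For admissible gains, Fano's inequality and weak secrecy give

$$nR\le\big[h(Y_1^n)-h(Y_2^n)\big]+\big[h(Y_2^n|W)-h(Y_1^n|W)\big]+o(n), \tag{23}$$

uniformly in the gains. We also use the following fact. If $\mathbf Z$ is standard Gaussian in $\mathbf R^n$ and independent of $\mathbf S$, and $0<\sigma\le\sigma'$, then

$$0\le h(\mathbf S+\sigma'\mathbf Z)-h(\mathbf S+\sigma\mathbf Z)\le n\log(\sigma'/\sigma). \tag{24}$$

Indeed, the difference is the information that the output carries about the added noise, and revealing $\mathbf S$ can only increase it.

*Proof of Theorem 2(a):* Give both receivers the same constant gain. If $\sigma_2\le\sigma_1$, then $Y_1^n$ is a degraded version of $Y_2^n$, so $R=0$. Otherwise, by (24), the first bracket of (23) is nonpositive and the second is at most $n\log(\sigma_2/\sigma_1)$. ∎

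*Proof of Theorem 2(b):* Fix $\lambda\in\mathcal G_1$ and an interval in $\mathcal G_2$ of length $2\delta_0\le2$. Draw all gains independently, with $\lambda_t$ uniform on $[\lambda-\varepsilon,\lambda+\varepsilon]$ and $\mu_t$ uniform on the chosen interval. Then (23) holds with every entropy conditioned on the gains.

Let $O_t$ consist of $Y_{1,1},\dots,Y_{1,t-1}$, of $Y_{2,t+1},\dots,Y_{2,n}$, and of the gains at times other than $t$. Exchanging one output at a time writes the first bracket as

$$\sum_{t=1}^n\big[h(Y_{1,t}|O_t,\lambda_t)-h(Y_{2,t}|O_t,\mu_t)\big].$$

The gains and noises at time $t$ are independent of $(W,O_t,X_{1,t},X_{2,t})$. So Lemma 3 applies conditionally on $O_t$, with $\beta=\mu_t$. Since $\log\log(4+x)$ is increasing and concave, the first bracket is at most

$$n\big(\log\log(4+P)+\log(1/\delta_0)+C\big).$$

For the second bracket, condition also on $W$ and take $\beta=\lambda_t$. The same bound holds with $\varepsilon$ in place of $\delta_0$. Adding the two gives (12). ∎

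*Proof of Theorem 3:* Use constant gains with $\lambda/\mu=p/q$, where $p,q$ are nonzero integers. By (24), we may take the two noise variances equal at a cost of $O(n)$ in (23).

Wu, Shamai and Verdú [20] proved that independent discrete random variables $A,B$ with finite entropies in an abelian group satisfy

$$H(pA+qB)-H(A+B)\le\tau\big(2H(A+B)-H(A)-H(B)\big),$$

where $\tau$ depends only on $p$ and $q$. With (13), this gives

$$I(J;\lambda J+\mu J')=H(pJ+qJ')-H(J)\le(1+2\tau)nM.$$

Let $X$ have finite second moment, let $\mathbf Z$ be the channel noise, and let $X,J,J',\mathbf Z$ be independent. By data processing,

$$\begin{aligned}h(X+\lambda J+\mathbf Z)&\le h(X+\lambda J+\mu J'+\mathbf Z)\\&=h(X+\mu J'+\mathbf Z)+I(J;X+\lambda J+\mu J'+\mathbf Z)\\&\le h(X+\mu J+\mathbf Z)+(1+2\tau)nM.\end{aligned}$$

The same bound holds with $\lambda$ and $\mu$ exchanged. It applies to $X_1^n$, and also to $X_1^n$ given $W$, because the jammer is independent of the source. Each bracket of (23) is therefore at most $Cn(1+M)$. ∎

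## VIII. CONCLUSION

Exact channel knowledge is not needed for an unbounded secrecy rate on the real Gaussian wiretap channel with an independent cooperative jammer. If the intended receiver's gain is constant, it is necessary and sufficient that the two compact sets of nonzero gains be disjoint. One code then gives exponentially small leakage against every admissible gain sequence of the eavesdropper. Knowing the intended receiver's gain yields a positive secure degree of freedom. Without that knowledge the rate grows at least as $\log\log P$, and this order is optimal in the drifting model of Corollary 3. The exact order for a perfectly constant gain in an interval remains open.

## APPENDIX A
## PROOF OF LEMMA 3

Let $K=\lfloor X+\alpha J\rfloor$, $K'=\lfloor X+\beta J\rfloor$ and $Y=X+\beta J+Z'$. Maximum entropy bounds give

$$h(X+\alpha J+Z)\le H(K)+C,\qquad H(K'|Y)\le C.$$

For each possible value $k$ of $K$, draw $(x_k,j_k)$ from the law of $(X,J)$ given $K=k$. Call this family $\Omega$, and take it independent of $K$, $\beta$ and the noises. We may assume $(X,J)=(x_K,j_K)$. Then

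$$h(Y|\beta)\ge h(Y|\beta,\Omega)=I(K;Y|\beta,\Omega)+h(Z')\ge H(K)-H(K|K',\beta,\Omega)-C.$$

It remains to bound the last conditional entropy.

Since $|K-K'|\le2M|J|+1$, we have $E(K-K')^2\le\Pi$, where $\Pi=C(4+EJ^2)\ge4$. The event $F=\{|K-K'|>\Pi\}$ has probability $p\le1/\Pi$. If $p>0$, its contribution is at most

$$p\,H(K-K'|F)\le\frac p2\log\big(C(1+p^{-2})\big)\le C.$$

Let $\Xi$ be the number of possible values $k$ with $|k-K|\le2\Pi$ and $\lfloor x_k+\beta j_k\rfloor=K'$. Outside $F$, the triple $(K',\beta,\Omega)$ confines $K$ to a set of at most $\Xi$ values. Hence

$$H(K|K',\beta,\Omega)\le\log E\Xi+C.$$

Condition on $K$ and $\Omega$, and let $|k-K|=i\ge3$. Put $\Delta x=x_k-x_K$ and $\Delta j=j_k-j_K$. We have $|\Delta x+\alpha\Delta j|>i-1$. If $k$ is counted in $\Xi$, then $|\Delta x+\beta\Delta j|<1$. This forces $|\Delta j|>(i-2)/(2M)$, and it confines $\beta$ to an interval of length $2/|\Delta j|$. The probability of this event is at most $2M/(\delta(i-2))$.

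Summing over $k$ gives $E\Xi\le C\delta^{-1}\log\Pi$, which proves (3). ∎
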